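# Abstracting Away Fully Observable States in Goal POMDPs with Reversible Support Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro actions remove deterministic support actions from a goal POMDP, but every fully observable state stays in the model. We ask how many of these states must be kept, as places where the remaining actions may be performed, if the expected cost may grow by a constant factor $\alpha$. We assume that the support actions are reversible at equal cost and control a position, and that the remaining actions cost at least one and leave the position unchanged. Let $D$ be the largest distance between positions, $n$ the number of states of the rest of the model, $h$ the largest support of a belief state, and $U$ a bound on costs and finite optimal values. If $2L-1<\alpha<2L+1$ for an integer $L\ge1$, then $(nU)^{O(hD^{1/L})}$ positions suffice, however many there are. For large $D$ and $n\ge(hD)^2$, there are models with $U=3D$ that need $n^{\Omega(hD^{1/L})}$. The exponent of $D$ therefore drops exactly at the odd integers. Without reversibility it equals one for every $\alpha>1$. The upper bounds are existence results.

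## Introduction

Warnquist, Kvarnström, and Doherty (2013) speed up the solution of goal POMDPs by separating two kinds of actions. *Support actions* deterministically change the fully observable part of the state, as when a robot moves or a mechanic removes a part. *Relevant actions* gather information or affect the hidden part. A macro action is a path of support actions followed by one relevant action, so the solver never has to decide on a single support action.

The states along these paths are not removed, and there can be very many of them. A machine with $k$ independently removable parts has $2^k$ configurations, although any two are at most $k$ steps apart. Yet a state matters to the solver only if a relevant action is performed there. We call such a state a *station*, and ask how many stations a near-optimal policy needs.

Unfolding an optimal policy suggests a number that is exponential in the diameter $D$ of the support graph, since every observation may send the agent somewhere new. We show that this is the right answer for approximation factors below 3, and that larger factors allow much better. The agent can retrace its steps and continue from a standard position, so that different histories share stations. Doing this on several time scales costs an additive 2 in the approximation factor per scale.

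Under the assumptions given in the abstract, we prove that this trade-off is optimal. Table 1 summarizes the result.

| Factor $\alpha$ | Reversible | Not necessarily reversible |
|---|---|---|
| $1<\alpha<3$ | $n^{\Theta(hD)}$ | $n^{\Theta(hD)}$ |
| $3<\alpha<5$ | $n^{\Theta(h\sqrt D)}$ | $n^{\Theta(hD)}$ |
| $2L-1<\alpha<2L+1$ | $n^{\Theta(hD^{1/L})}$ | $n^{\Theta(hD)}$ |

Table 1: Worst-case number of stations for fixed $\alpha$, large $D$, $n\ge(hD)^2$ and $U\le n$ (Theorems 3 and 4).

## Problem Formulation

We consider finite goal POMDPs (Bonet and Geffner 2009). They are undiscounted, and their goal states are absorbing and cost-free. A non-goal state is a pair $(x,s)$, where $x\in\mathcal X$ is a fully observable *position* and $s\in\mathcal S$ is a *task state*. The task state holds all other variables, observable or not, and $n=|\mathcal S|$. There are two kinds of actions:

- A *support action* changes the position deterministically. It does not change the task state, reach the goal or give information. Its cost is positive and independent of the task state.
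- A *relevant action* $a$ is available on a set $P_a\subseteq\mathcal X$, its precondition. It leaves the position unchanged and costs at least 1. Its cost, transition probabilities and observation probabilities may depend on both $x$ and $s$ in any way.

The support graph is assumed to be strongly connected. Let $d(x,y)$ be the cost of a cheapest path from $x$ to $y$, and let $D\ge2$ bound all these costs. The model is *reversible* if $d$ is symmetric. This holds when every support action can be undone at the same cost.

What a policy does after reaching the goal has no effect on its cost. We may therefore assume that the agent is told when the goal is reached, and let belief states be distributions on $\mathcal S$.

A *macro action* $(y,a)$, with $y\in P_a$, follows a cheapest path to $y$ and performs $a$. Nothing is lost by considering only history-dependent policies of macro actions. Let $V(x,b)$ be the optimal expected cost from position $x$ and belief state $b$. Let $Q(y,b)$ be the optimal expected cost from $y$ when the first relevant action must be performed at $y$. Then

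$$V(x,b)=\min_{y\in\mathcal X}\big(d(x,y)+Q(y,b)\big),\tag{1}$$

$$Q(y,b)=\min_{a:\,y\in P_a}\Big(\bar c(y,b,a)+\sum_z\tau(y,b,a,z)\,V(y,f(y,b,a,z))\Big).\tag{2}$$

Here $\bar c$ is the expected cost of the action, $\tau$ is the probability of a non-goal observation $z$, and $f$ is the updated belief state. An empty minimum is $\infty$. With nonnegative costs and finitely many actions, these equations hold and their minimizers form an optimal policy (Strauch 1966). We assume that $V^*=V(x_0,b_0)$ is finite for the initial position and belief state.

**Definition 1** (Sufficient Stations). For $W\subseteq\mathcal X$, let $V_W$ be the optimal expected cost from $(x_0,b_0)$ when every macro action $(y,a)$ must have $y\in W$. The set $W$ is *$\alpha$-sufficient* if $V_W\le\alpha V^*$. Its elements are called *stations*.

Paths may still pass through other positions, but these need not be represented. The restricted problem is a goal POMDP with at most $(|W|+1)n$ non-goal states.

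**Parameters.** Let $h\le n$ bound the size of the support of every reachable belief state. The number of joint values of the partially observable variables is one such bound.

Two belief states are *similar* if they have the same support. The cost of a fixed policy is linear in the belief state, so whether $V(x,b)$ is finite depends only on the support of $b$. Let $U$ be an upper bound on:

- $D$ and the cost of every relevant action,
- $V(x,b)$, for every $x$ and every $b$ similar to a reachable belief state of finite value.

Such a bound exists, since there are finitely many supports and a single policy of finite cost serves all belief states with a given support. None of our upper bounds depends on $|\mathcal X|$ or on the numbers of actions and observations.

## Exploiting Reversible Support Actions

We first show that any set of positions has a small subset that is almost as good for every belief state. We then choose each station from such a subset of a ball around an earlier station. Which earlier station is used determines both the number of stations and the extra travel.

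**Lemma 1** (Representatives). Let $0<\delta\le1/2$. There is a number $B=(nU/\delta)^{O(h)}$ such that every $Y\subseteq\mathcal X$ has a subset $R(Y)$ of size at most $B$ with the following property. For every reachable $b$ and every $y\in Y$ with $Q(y,b)<\infty$, some $\hat y\in R(Y)$ satisfies
$$Q(\hat y,b)\le Q(y,b)+\delta.$$

*Proof.* Take $y$ and $b$ as in the statement. By (2), $Q(y,b)\le2U$. Follow a policy attaining $Q(y,b)$ for $H=\lceil4hU^2/\delta\rceil$ macro actions. If the goal has not been reached, the current belief state has finite value. Switch to a policy that is optimal for the uniform distribution on its support. That policy costs at most $hU$ from each state in the support.

Each macro action costs at least 1, so the switch happens with probability at most $2U/H$. The modified policy therefore costs at most $Q(y,b)+\delta/2$ from $b$. Each macro action also costs at most $2U$, so from each single state in the support of $b$ the modified policy costs at most $\Lambda=2UH+hU$.

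A *signature* is a pair $(P,v)$, where $P\subseteq\mathcal S$ has at most $h$ elements and $v$ assigns to each of them a multiple of $\delta/2$ in $[0,\Lambda+\delta/2]$. A position *realizes* $(P,v)$ if some policy that starts there with a relevant action costs at most $v(s)$ from each $s\in P$. There are at most
$$B=(n+1)^h(2\Lambda/\delta+2)^h=(nU/\delta)^{O(h)}$$
signatures. For each signature realized in $Y$, put one position of $Y$ that realizes it into $R(Y)$.

Rounding up the costs of the modified policy gives a signature $(P,v)$ that $y$ realizes, where $P$ is the support of $b$. Its representative $\hat y$ satisfies $Q(\hat y,b)\le\sum_s b(s)v(s)\le Q(y,b)+\delta$. □

Choosing each station near the preceding one would multiply the number of possible stations at every step. We use a shallower pattern of dependence.

**Definition 2** (Anchor). Fix integers $K\ge2$ and $L\ge1$. A step $t\ge0$ is a *root* if $K^L$ divides $t$. Otherwise its *level* $\ell(t)\in\{0,\dots,L-1\}$ is the largest $\ell$ such that $K^\ell$ divides $t$, and its *anchor* is $p(t)=t-K^{\ell(t)}$.

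The anchor is obtained by lowering the last nonzero base-$K$ digit of $t$ by one. Three facts follow.

1. From any step, at most $L(K-1)$ applications of $p$ lead to a root.
2. If $t$ is not a root, then zero or more applications of $p$ lead from $t-1$ to $p(t)$, and $p$ is applied only to non-roots on the way.
3. For each level $\ell$, the intervals $(p(t),t]$ with $\ell(t)=\ell$ are pairwise disjoint.

**Theorem 1** (Upper Bound). Let $K\ge2$, $L\ge1$ and $0<\delta\le1/2$. Every reversible model has a station set $W$ with $|W|\le(nU/\delta)^{O(hKL)}$ and
$$V_W\le\frac{1+\delta}{1-\delta}\Big(2L-1+\frac D{K^L}\Big)V^*.\tag{3}$$
For $L=1$, reversibility is not needed.

*Proof.* We define a policy, count its stations, and bound its cost.

*The policy.* Write $Y(x,r)=\{y:d(x,y)\le r\}$. At step $t\ge1$ the agent is at $x_{t-1}$ with belief state $b_{t-1}$. Let $y_t$ attain the minimum in (1), and put $e_t=d(x_{t-1},y_t)$. Define a set $Y_t$ containing $y_t$ as follows:

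- If $t$ is a root, then $Y_t=\mathcal X$.
- Otherwise $Y_t=Y(x_{p(t)},r_t)$, where $r_t$ is $d(x_{p(t)},y_t)$ rounded up to a multiple of $\delta$.

By Lemma 1 there is $x_t\in R(Y_t)$ with
$$Q(x_t,b_{t-1})\le Q(y_t,b_{t-1})+\delta.\tag{4}$$
The agent goes to $x_t$ and performs an action attaining the minimum in (2). All values stay finite, by induction. Let $c_t\ge1$ be the cost of this action, and let $m\le\infty$ be the step at which the goal is reached.

*The stations.* Let $W_0=\{x_0\}\cup R(\mathcal X)$. Obtain $W_{j+1}$ from $W_j$ by adding $R(Y(x,r))$ for every $x\in W_j$ and every multiple $r$ of $\delta$ in $[0,D+\delta]$. If $j$ applications of $p$ lead from $t$ to a root, then $x_t\in W_j$. By Fact 1 the policy uses only the stations $W=W_{L(K-1)}$, and
$$|W|\le(B+1)\big(1+B(D/\delta+2)\big)^{L(K-1)}=(nU/\delta)^{O(hKL)}.$$

*The intended cost.* Let $\Phi_t=V(x_t,b_t)$, with $\Phi_t=0$ once the goal is reached. Given any history on which step $t$ takes place, (1), (2) and (4) yield
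$$E[e_t+c_t+\Phi_t]=e_t+Q(x_t,b_{t-1})\le\Phi_{t-1}+\delta.$$
Sum over finitely many steps and use $\Phi_t\ge0$. Monotone convergence then gives $E\sum_{t\le m}(e_t+c_t-\delta)\le V^*$. Every term is at least $1-\delta$, so $m$ is finite almost surely. Put $u_t=e_t+\delta$. Since $e_t+c_t\ge1$,
$$E\sum_{t\le m}(u_t+c_t)\le\frac{1+\delta}{1-\delta}V^*.\tag{5}$$

*The actual travel.* Write $u(i,j]=\sum_{i<t\le j}u_t$. We claim that on every run and for every non-root $t$,
$$d(x_{p(t)},x_{t-1})\le u(p(t),t-1],\qquad d(x_{p(t)},x_t)\le u(p(t),t].\tag{6}$$
We use induction on $t$. By Fact 2, the interval $(p(t),t-1]$ is a disjoint union of intervals $(p(j),j]$ of earlier non-root steps. The first inequality follows by adding the second inequality over these steps. For the second,
$$d(x_{p(t)},x_t)\le r_t\le d(x_{p(t)},x_{t-1})+e_t+\delta.$$
This proves (6).

We now bound the distance $d(x_{t-1},x_t)$ actually travelled.

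- At level 0 we have $p(t)=t-1$, so the distance is at most $u_t$.
- At a level $\ell\ge1$ the agent could travel through $x_{p(t)}$. By symmetry of $d$ and (6), the distance is at most $2u(p(t),t]$. By Fact 3, all steps of this level together contribute at most $2u(0,m]$. This is the only use of reversibility.
- At a root the distance is at most $D$. The number of roots among the steps $1,\dots,m$ is at most $m/K^L\le\sum_tc_t/K^L$.

The cost of the run is thus at most
$$(2L-1)\sum_{t\le m}u_t+\Big(1+\frac D{K^L}\Big)\sum_{t\le m}c_t .$$
Taking expectations and applying (5) gives (3). □

Replacing $y_t$ by $x_t$ never takes the agent more than $\delta$ further from the anchor. For this reason the detours made at one level do not lengthen those at the next, and the losses add across levels instead of multiplying.

## Worst-Case Results

We now describe a domain on which the agent cannot do essentially better. In it, every relevant action behaves identically throughout its precondition.

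**Nested Codes.** The domain has integer parameters $K,q\ge2$ and $L,h,\lambda\ge1$. A run has steps $1,\dots,T$, where $T=K^L$, preceded by a starting step 0.

For each $\ell=1,\dots,L$, divide the steps $1,\dots,T$ into consecutive *$\ell$-stages* of length $K^{\ell-1}$. An *$\ell$-block* is one of the consecutive intervals of length $K^\ell$. It consists of $K$ of the $\ell$-stages, and for $\ell<L$ it is itself an $(\ell+1)$-stage. Every stage receives an independent, uniformly random *code* in $\{1,\dots,q\}^h$. The *label* of step $t$ is the tuple of the codes of the $L$ stages that contain $t$.

The positions form a tree. A node at depth $t$ is an assignment of codes to all stages that begin no later than step $t$. Its parent is the restriction of this assignment to the stages that begin earlier than $t$. The agent starts at the root. Each edge can be crossed in either direction at cost $\lambda$, so the diameter is $2\lambda T$.

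The relevant actions all cost 1. The action *start* is available at the root. For each step $t$ and label $\gamma$, the action $(t,\gamma)$ is available at the nodes of depth $t$ that give step $t$ the label $\gamma$.

The task holds a hidden index $i$, drawn uniformly from $\{1,\dots,h\}$ at the outset. Before step 0 its state is $(0,i)$, and it accepts only *start*. Before step $t\ge1$ its state is $(t,i,\beta)$, where $\beta$ lists the $i$th letters of the $L$ current codes. It then accepts exactly the actions $(t,\gamma)$ whose $i$th letters are $\beta$.

- An accepted action at step $t<T$ draws the codes of the stages beginning at $t+1$, announces them in full, and updates $\beta$.
- An accepted action at step $T$ reaches the goal.
- Any other relevant action leads to an announced dead end.

There are $h(Tq^L+1)+1$ task states, and every reachable belief state has support of size at most $h$. Descending the tree according to the announced codes gives
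$$V^*\le(\lambda+1)T+1\le(\lambda+2)T.\tag{7}$$
From any position, and any reachable support other than the dead end, the agent can walk to a node matching the current step and label and then descend. So if $2\lambda T\le D$, we may take $U=3D$.

**Theorem 2** (Lower Bound). In Nested Codes, every nonempty station set $W$ satisfies
$$\frac{V_W}{V^*}\ge\frac\lambda{\lambda+2}\,(2L+1-2L\eta),\qquad\text{where }\ \eta=\frac{\log_2|W|+K}{Kh\log_2q}.\tag{8}$$

*Proof.* Consider a policy of finite cost that uses only $W$. As long as it performs the actions with the true labels, the observations reveal nothing about $i$. Any other relevant action would then lead to the dead end with positive probability. So at each step $t\ge1$ the policy acts at a node $x_t\in W$ of depth $t$ that gives step $t$ its true label.

Its walk starts at depth 0 and ends at depth $T$. If it crosses edges upwards $J$ times, its travel costs $\lambda(T+2J)$. We bound $J$ from below.

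Take an $\ell$-stage $(j,e]$, and let $e'$ be the last step of its $\ell$-block. Call the stage *missed* if $x_{e'}$ assigns it a code other than the true one. The node $x_e$ assigns it the true code. Hence, for a missed stage, $x_e$ and $x_{e'}$ have different ancestors at depth $j+1$. During the steps $(e,e']$ the agent must therefore climb from depth $e$ to depth at most $j$. In particular, it makes an upward crossing from each depth $k\in(j,e]$ during these steps.

No crossing is counted twice in this way. To see this, fix a depth $k$. Let $e_\ell$ be the last step of the $\ell$-stage containing $k$, and let $e_{L+1}=T$. The crossing from depth $k$ that we count for level $\ell$ happens during $(e_\ell,e_{\ell+1}]$, and these intervals are disjoint. Therefore
$$J\ge\sum_{\ell=1}^LK^{\ell-1}\cdot\#\{\text{missed }\ell\text{-stages}\}.\tag{9}$$

Now fix an $\ell$-block with last step $e'$, and let $A$ be the number of its $K$ stages that are not missed. For a fixed node $x$ of depth $e'$, let $A_x$ be the number of these stages to which $x$ assigns the true code. Put $M=q^h$. The codes are independent and uniform, so $E[M^{A_x}]=(2-1/M)^K\le2^K$. Since $x_{e'}\in W$, Jensen's inequality gives
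$$M^{E[A]}\le E[M^A]\le\sum_{x\in W\text{ of depth }e'}E[M^{A_x}]\le|W|\,2^K.$$
Thus $E[A]\le\eta K$.

There are $T/K^\ell$ blocks at level $\ell$, so each level contributes at least $(1-\eta)T$ to the expectation of the right side of (9). The expected travel cost is then at least $\lambda T(1+2L(1-\eta))$. Together with (7), this proves (8). □

**Results.** Consider the reversible models with diameter at most $D$, supports of size at most $h$, at most $n$ task states, and $U\le n$. Let $N_\alpha(D,h,n)$ be the least number such that each of them has an $\alpha$-sufficient set of at most that size.

**Theorem 3** (Trade-off). Fix $\alpha$ with $2L-1<\alpha<2L+1$ for an integer $L\ge1$. For all sufficiently large $D$, all $h\ge1$ and all $n\ge(hD)^2$,
$$\log N_\alpha(D,h,n)=\Theta\big(hD^{1/L}\log n\big).$$
The constants and the threshold for $D$ depend only on $\alpha$. Without any restriction relating $D$, $h$, $n$ and $U$, the upper bound $(nU)^{O(hD^{1/L})}$ on the number of stations still holds.

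*Proof.* For the upper bound, choose $0<\delta\le1/2$ with $\frac{1+\delta}{1-\delta}(2L-1+\delta)\le\alpha$. Apply Theorem 1 with $K=\lceil(D/\delta)^{1/L}\rceil$.

For the lower bound, put $g=2L+1-\alpha>0$, and choose $\lambda$ with $2(2L+1)/(\lambda+2)\le g/2$. Use Nested Codes with
$$K=\lfloor(D/2\lambda)^{1/L}\rfloor,\qquad q=\lfloor n^{1/(2L)}\rfloor.$$
The diameter is at most $D$, and $U=3D\le n$. Since $hT\le\sqrt n/2$ and $q^L\le\sqrt n$, there are at most $n$ task states.

If $W$ is $\alpha$-sufficient, then (8) gives $\alpha\ge2L+1-g/2-2L\eta$. So $\eta\ge g/(4L)$, which means
$$\log_2|W|\ge K\Big(\frac{gh\log_2q}{4L}-1\Big).$$
For large $D$, the right side is $\Omega(hD^{1/L}\log n)$. □

The same two bounds nearly meet when the factor is allowed to grow with $D$.

**Corollary 1.** Every reversible model has a $4\lceil\log_2D\rceil$-sufficient set of size $(nU)^{O(h\log D)}$. Conversely, fix $c\ge1$, let $D$ be large and let $n\ge(hD)^2$. Some reversible model with these parameters and $U=3D$ has
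$$V_W/V^*=\Omega(\log D/\log\log D)$$
for every $W$ of size at most $n^{h(\log_2D)^c}$.

*Proof.* For the first claim, use Theorem 1 with $K=2$, $L=\lceil\log_2D\rceil$ and $\delta=1/3$.

For the second, use Nested Codes with $\lambda=2$, $K=\lceil(\log_2D)^{c+2}\rceil$, $L=\lfloor\log_K(D/4)\rfloor$ and $q=\lfloor n^{1/(2L)}\rfloor$. The parameter bounds hold as in Theorem 3. Also $q\ge K$ and $\log_2q\ge(\log_2n)/(4L)$. Hence
$$\eta\le\frac{4L(\log_2D)^c}K+\frac1{\log_2K}\le\frac12$$
for large $D$, and (8) gives a ratio of at least $L/2$. □

**One-Way Codes.** The savings depend on being able to go back. Let $N'_\alpha$ be defined like $N_\alpha$, but without requiring reversibility.

**Theorem 4** (Irreversible Support Actions). Fix $\alpha>1$. For all sufficiently large $D$, all $h\ge1$ and all $n\ge(hD)^2$,
$$\log N'_\alpha(D,h,n)=\Theta(hD\log n),$$
with constants depending only on $\alpha$.

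*Proof.* The upper bound is Theorem 1 with $L=1$, $K=\lceil D/\delta\rceil$ and a small enough $\delta$.

For the lower bound, take Nested Codes with $L=\lambda=1$, $K=T=\lfloor D/2\rfloor$ and $q=\lfloor\sqrt n\rfloor$. Remove the upward moves. Instead, add a *reset* of cost $T$ from each non-root node to the root. The diameter is at most $2T$, the bound $U=3D$ still holds, and $V^*\le3T$.

A policy of cost at most $\alpha V^*$ makes at most $3\alpha$ resets in expectation. So with probability at least $1/2$, its run consists of at most $k=\lfloor6\alpha\rfloor+1$ descents. All stations used in one descent are ancestors of, or equal to, the last one. The last station therefore records the true codes of the steps of that descent, and its depth tells where the descent ends.

On this event, a list of $k$ stations determines all $T$ codes. The $q^{hT}$ code sequences are equally likely, so $|W|^k\ge q^{hT}/2$. □

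## Related Work

Warnquist, Kvarnström, and Doherty (2013) introduced the support graph and the macro actions studied here. Their guarantee concerns solvability, and their method retains all fully observable states. Solvers for mixed observability likewise keep a value function for each such state (Ong et al. 2010). We know of no earlier bounds on the number of these states needed for a given approximation factor.

The closest planning idea is Milestone Guided Sampling (Kurniawati et al. 2011), which guides the search through a sample of states and relies on nearby states behaving alike. Theorem 1 needs no such assumption on the relevant actions, and its stations need not cover the graph. Sparse sampling (Kearns, Mansour, and Ng 2002) gives bounds that are independent of the number of states and exponential in the horizon, and our case $L=1$ is in that spirit. Flaspohler, Roy, and Fisher (2020) bound the loss from macro actions that ignore observations, which is a different restriction on policies.

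Several ingredients have known origins. Lemma 1 combines the rounding of cost vectors used for approximate Pareto sets (Papadimitriou and Yannakakis 2000) with truncation followed by a safe policy (Chatterjee et al. 2016). The anchors form a base-$K$ version of the tree of Fenwick (1994). Trading the depth of a tree against its weight was studied for spanning trees by Dinitz, Elkin, and Solomon (2010).

Nested Codes is modeled on the recursive series-parallel graphs used to prove lower bounds for embeddings into trees (Gupta et al. 2004). Allowing several stations for one task state resembles the multi-embeddings of Bartal and Mendel (2004). In these works the target tree may be chosen freely. Here the stations must be taken from a given graph, and they must serve a policy that reacts to observations.

## Discussion

Theorem 1 selects stations using optimal values. It shows that a small restricted model exists, but does not give an efficient way to find one. The bound also contains $U$, which can be doubly exponential in the size of a goal POMDP (Chatterjee et al. 2016). We do not know whether this dependence can be removed. Theorem 3 is tight for $U\le n$, and it leaves open the factors $\alpha$ that are exactly odd integers.

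The lower bounds concern explicit sets of positions. In Nested Codes, the nearest node satisfying the required precondition is always the correct child, so shortest-path macro actions lose nothing. The whole loss comes from discarding states. A solver that represents positions symbolically is not subject to these bounds.

## Conclusion

We have determined, up to constants in the exponent, how many fully observable states a goal POMDP needs as stations, for the class of models and the parameter range of Theorem 3. With reversible support actions, a factor between $2L-1$ and $2L+1$ requires $n^{\Theta(hD^{1/L})}$ stations in the worst case. Without reversibility, no constant factor improves on $n^{\Theta(hD)}$.

Two problems remain for future work: finding good stations without first solving the model, and allowing relevant actions that also change the position.
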